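# A Short Convergence Proof for the Decentralized Proximal Point Method for Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of both convergence theorems of Liu, Mokhtari, Ozdaglar, Pattathil, Shen and Zheng for their decentralized proximal point method, DPPSP. The first theorem bounds the stationarity and consensus errors of a $\rho$-weakly convex-weakly concave problem by $\mathcal O(1/\sqrt T+\sqrt\rho)$ at a fixed stepsize. The second bounds them by $\mathcal O(1/\sqrt T)$ under a Minty condition. The original analysis uses a separate primal-dual argument for each. We obtain both from one inequality, proved by summing the recursion and expanding the square of a sum. All the original bounds are recovered. In addition, the first theorem loses a factor that depends on the smallest eigenvalue of the mixing matrix, and the second holds for every stepsize without weak convexity.

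## 1 Introduction

We consider the saddle point problem

$$
\min_{x\in\mathcal X}\ \max_{y\in\mathcal Y}\ f(x,y),\qquad f=\sum_{n=1}^N f_n, \tag{1}
$$

where $\mathcal X$ and $\mathcal Y$ are convex and compact, and $f_n$ is known only to node $n$ of a connected network. The functions need not be convex in $x$ or concave in $y$. The nodes therefore aim to agree on a first-order stationary point, communicating only with their neighbors.

Liu et al. [1] introduced DPPSP for this task and stated two guarantees. For their Theorem 1, on weakly convex-weakly concave functions, they track a Lyapunov function of the primal iterate and a shifted dual iterate. They then change norms at the cost of an eigenvalue factor. For their Theorem 2, they write the method as a preconditioned proximal point iteration for an augmented operator in twice the dimension. They lift the Minty condition to that operator and run a second descent argument in a second metric.

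We show that both theorems follow from the elementary inequality

$$
\sum_{t=1}^T\|a_t\|^2\ \le\ \|a_0\|^2+2\sum_{t=1}^T\langle a_t,\ a_0+\dots+a_t\rangle . \tag{2}
$$

It holds for any positive semidefinite inner product, because the right side minus the left side equals $\|a_0+\dots+a_T\|^2$. We apply (2) once to the increments of the iterates and once to their consensus errors. The sum of the two right sides is exactly what the hypotheses control.

The proof needs no augmented operator, preconditioner, lifted Minty condition or eigenvalue estimate. Theorem 2 becomes a three-line substitution into the lemma that gives Theorem 1. The proof also avoids an invalid change of norm in the original proof of Theorem 2 (Section 7.5).

Section 2 lists the assumptions, and Sections 3 and 4 recall the network formulation and the method. Section 5 states the results and Section 6 concludes. The proofs are in the Appendix.

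### 1.1 Related Work

**Saddle-point problem.** The monotone operator approach to (1) and the proximal point analysis are classical [2, 3]. Our Lemma 1 is the standard argument of [2] with a quadratic error term. Lin et al. [4] studied centralized weakly convex-weakly concave problems under the Minty condition. Lu and Yang [5] gave a short proof of ergodic rates for preconditioned proximal point methods in the convex-concave case. Evens et al. [6, Theorem 2.4] bound the steps of such methods, in the norm of the preconditioner, under weak Minty conditions. Their argument offers another route to Theorem 2, but it still requires the augmented operator, the lifting and a conversion of norms.

**Decentralized optimization.** DPPSP is the P-EXTRA recursion of Shi et al. [7], with resolvents in place of proximal maps. Its preconditioned form appears in Wu et al. [8]. Our first step, summing the recursion, comes from the derivation of EXTRA [9]. Malitsky [10] removes the dual variable of the primal-dual hybrid gradient method in a similar way. Inequality (2) expresses the passivity of a discrete integrator, and passivity is an established tool for consensus algorithms [11].

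**Decentralized saddle-point problem.** The closest earlier result is the one-step Lyapunov identity of Shen et al. [12, Lemma 1], which is derived again in the proof of Theorem 1 of [1]. At a stationary pair, our Lemma 2(ii) is the telescoped form of that identity, and the two squares discarded in (2) add up to its Lyapunov function. We do not claim this estimate as new. What we add is its direct derivation and two observations that remove the rest of the analysis in [1]:

- The estimate holds at any consensus reference point, stationary or not, so it covers the Minty case as it stands.
- The weighted increment already controls the summed residual, so no change of norm is needed.

Later works analyze other decentralized methods, for monotone problems [13, 14] and under a Minty condition [15].

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, and $\|v\|_A=\langle v,Av\rangle^{1/2}$ for a positive semidefinite matrix $A$. A vector $z=[z_1;\dots;z_N]\in\mathbb R^{Nd}$ is a *consensus vector* if its $N$ blocks are equal.

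## 2 Preliminaries

Let $\mathcal Z=\mathcal X\times\mathcal Y\subset\mathbb R^d$. Each $f_n$ is continuously differentiable near $\mathcal Z$.

**Definition 1.** Let $\rho\ge0$. A function $\phi$ is *$\rho$-weakly convex* on a set if
$$\phi(x')\ge\phi(x)+\langle\nabla\phi(x),x'-x\rangle-\tfrac\rho2\|x'-x\|^2$$
for all $x,x'$ in the set. It is *$\rho$-weakly concave* if $-\phi$ is $\rho$-weakly convex.

**Definition 2.** For $u=[x;y]\in\mathcal Z$, let
$$
\mathcal B_n(u)=[\nabla_xf_n(x,y);-\nabla_yf_n(x,y)],\qquad
\mathcal R(u)=\{\nu:\langle\nu,u'-u\rangle\le0\ \text{ for all }u'\in\mathcal Z\},
$$
and $\mathcal F_n(u)=\mathcal B_n(u)+\mathcal R(u)$. For $u\notin\mathcal Z$, the set $\mathcal F_n(u)$ is empty.

**Assumption 1.** On $\mathcal Z$, each $f_n$ is $\rho$-weakly convex in $x$ and $\rho$-weakly concave in $y$.

**Assumption 2.** The set $\mathcal Z$ is nonempty, convex and compact, with diameter $D$.

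These are the hypotheses as the proofs in [1] use them. The wording there places Assumption 1 on $f$, and also describes the diameter as a bound on $\|u\|$. Section 7.5 shows that each of those literal readings makes one of the theorems false.

**Lemma 1.** *Under Assumption 1, if $g\in\mathcal F_n(u)$ and $g'\in\mathcal F_n(u')$, then $\langle g-g',u-u'\rangle\ge-\rho\|u-u'\|^2$.*

We use one standard fact, and only to see that stationary points and iterates exist:

$$
\text{for every continuous }H:\mathcal Z\to\mathbb R^d\text{ there is }u\in\mathcal Z\text{ with }-H(u)\in\mathcal R(u). \tag{3}
$$

Indeed, the continuous self-map $u\mapsto\operatorname{Proj}_{\mathcal Z}(u-H(u))$ of $\mathcal Z$ has a fixed point by Brouwer's theorem.

## 3 Problem Formulation

Node $n$ holds a copy $z_n\in\mathbb R^d$ of the variable. Put $z=[z_1;\dots;z_N]$ and $\mathcal F(z)=\mathcal F_1(z_1)\times\dots\times\mathcal F_N(z_N)$. The mixing matrix $W\in\mathbb R^{N\times N}$ is symmetric, is supported on the network, and satisfies
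$$0\preceq W\preceq I,\qquad \operatorname{null}(I-W)=\operatorname{span}\{\mathbf 1\}.$$
Unlike [1], we allow $W$ to be singular. With $\hat W=W\otimes I_d$ and $U=(I-\hat W)^{1/2}$, we have

$$
\hat W+U^2=I,\qquad\text{and}\qquad \hat Wc=c,\quad Uc=0\quad\text{for every consensus vector }c. \tag{4}
$$

For $g\in\mathcal F(z)$, the *stationarity error* is $\|\sum_n g_n\|$ and the *consensus error* is $\|Uz\|$. When both vanish, all nodes hold the same first-order stationary point of (1).

Fix a stepsize $\alpha>0$. We call $(z^*,q^*)$ a *stationary pair* if

$$
z^*\text{ is a consensus vector and }\ \alpha g^*+Uq^*=0\ \text{ for some }g^*\in\mathcal F(z^*). \tag{5}
$$

Such a pair exists. Take $u$ from (3) with $H=\sum_n\mathcal B_n$, and set $z_n^*=u$ and $g_n^*=\mathcal B_n(u)-H(u)/N$. The blocks of $g^*$ sum to zero, so $g^*$ lies in $(\operatorname{null}U)^\perp=\operatorname{range}U$.

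## 4 Algorithm

Starting from $z^0$, DPPSP produces points $z^t\in\mathcal Z^N$ and vectors $g^t\in\mathcal F(z^t)$, for $t\ge1$, such that

$$
z^1+\alpha g^1=(2\hat W-I)z^0,\qquad
z^{t+1}+\alpha g^{t+1}=\hat W(2z^t-z^{t-1})+\alpha g^t. \tag{6}
$$

This is the matrix form of the method in [1, Section 4], where $g_n^t$ is written $\mathcal B_n(z_n^t)+\mathcal R_n(z_n^t)$. The coefficient $2w_{nm}-1$ in the first step of the pseudocode there should be read as the corresponding entry of $2W-I$.

In each step, node $n$ forms its block $v$ of the right side from its own and its neighbors' data. It then solves $u+\alpha g=v$ with $g\in\mathcal F_n(u)$. A solution exists for every $\alpha>0$, by (3) with $H(u)=\mathcal B_n(u)+(u-v)/\alpha$. Under Assumption 1 it is unique when $\alpha\rho<1$, since by Lemma 1 two solutions satisfy $\|u-u'\|^2\le\alpha\rho\|u-u'\|^2$. The results below do not need uniqueness and apply to every sequence satisfying (6).

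## 5 Theoretical Results

We start with a lemma that uses nothing about the functions $f_n$. For a consensus vector $z^*$ and an arbitrary $q^*\in\mathbb R^{Nd}$, define $r_t,\Delta\ge0$ by

$$
r_t^2=\|z^t-z^{t-1}\|_{\hat W}^2+\|Uz^t\|^2,\qquad
\Delta^2=\|z^0-z^*\|_{\hat W}^2+\|Uz^0-q^*\|^2 .
$$

**Lemma 2.** *Every sequence satisfying (6) has the following properties.*

*(i) For all $t\ge1$, $\ \alpha\|\sum_ng_n^t\|\le\sqrt N\,r_t$ and $\|Uz^t\|\le r_t$.*

*(ii) For all $T\ge1$,*
$$
\sum_{t=1}^Tr_t^2\ \le\ \Delta^2-2\sum_{t=1}^T\langle\alpha g^t+Uq^*,\ z^t-z^*\rangle .
$$

The two theorems correspond to two choices of $(z^*,q^*)$. In both, $s$ is uniform on $\{1,\dots,T\}$. The statements in [1] use both the indices $s$ and $s+1$, so we prove each bound for both.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $2\alpha\rho\le1$, and let $(z^*,q^*)$ be a stationary pair. Then, for $j\in\{0,1\}$,*
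$$
\mathbb E_s\Big\|\sum_{n=1}^Ng_n^{s+j}\Big\|\le\frac{\sqrt N}{\alpha}\Big(\frac{\Delta}{\sqrt T}+\sqrt{2\alpha\rho N}\,D\Big),
\qquad
\mathbb E_s\|Uz^{s+j}\|\le\frac{\Delta}{\sqrt T}+\sqrt{2\alpha\rho N}\,D .
$$

This contains Theorem 1 of [1]. That theorem consists of the first bound for $j=0$, with an extra factor $\lambda_{\min}(\hat W)^{-1/2}\ge1$, and the second bound for $j=1$. Our $\Delta$ is the quantity $\|\phi^0-\phi^*\|_M$ in their proof. It is at most the sum $\|z^0-z^*\|_{\hat W}+\|Uz^0-q^*\|$ in their statement.

The term that does not decay with $T$ disappears under the next assumption.

**Assumption 3** (Minty condition). Some $u^*\in\mathcal Z$ satisfies $\langle\mathcal B_n(u),u-u^*\rangle\ge0$ for all $n$ and all $u\in\mathcal Z$.

**Theorem 2.** *Let Assumptions 2 and 3 hold, let $z^0\in\mathcal Z^N$, and let $\alpha>0$ be arbitrary. Then, for $j\in\{0,1\}$,*
$$
\mathbb E_s\Big\|\sum_{n=1}^Ng_n^{s+j}\Big\|\le\frac{ND}{\alpha\sqrt T},
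\qquad
\mathbb E_s\|Uz^{s+j}\|\le\frac{\sqrt N\,D}{\sqrt T}.
$$

Theorem 2 of [1] consists of the first bound for $j=1$ and the second for $j=0$, under the additional hypotheses that Assumption 1 holds and $\alpha=1/(2\rho)$. Feasibility of $z^0$ and $u^*$ is implicit there.

## 6 Conclusion

Once summed, the DPPSP recursion expresses $-\alpha g^t$ as a weighted increment plus a weighted running sum of the iterates. Inequality (2) handles both parts, and the two convergence theorems of [1] follow by choosing the reference point. The argument uses only the first-order inequalities at that point and does not require the mixing matrix to be invertible.

## 7 Appendix

### 7.1 Proof of Lemma 1

Write $u=[x;y]$ and $u'=[x';y']$. Add the weak convexity inequalities for $f_n(\cdot,y)$ at $x$ and for $-f_n(x,\cdot)$ at $y$, and then use $g-\mathcal B_n(u)\in\mathcal R(u)$:

$$
f_n(x',y)-f_n(x,y')+\tfrac\rho2\|u'-u\|^2\ \ge\ \langle\mathcal B_n(u),u'-u\rangle\ \ge\ \langle g,u'-u\rangle .
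$$

Add the same inequality with $(u,g)$ and $(u',g')$ exchanged. The function values cancel and the claim remains. ∎

### 7.2 Proof of Lemma 2

Since $I-\hat W=U^2$, the recursion (6) says that $\alpha g^t+\hat W(z^t-z^{t-1})$ equals $-U^2(z^0+z^1)$ at $t=1$, and changes by $-U^2z^{t+1}$ from $t$ to $t+1$. Hence

$$
\hat W(z^t-z^{t-1})+U^2(z^0+\dots+z^t)=-\alpha g^t\qquad(t\ge1). \tag{7}
$$

(i) Let $G=\sum_ng_n^t$, and take the inner product of (7) with $c=[G;\dots;G]$. By (4) and the Cauchy–Schwarz inequality,
$$
\alpha\|G\|^2=\langle c,\hat W(z^{t-1}-z^t)\rangle\le\|c\|_{\hat W}\,r_t=\sqrt N\,\|G\|\,r_t .
$$
The bound $\|Uz^t\|\le r_t$ holds by definition.

(ii) Apply (2) in the inner product defined by $\hat W$, with $a_0=z^0-z^*$ and $a_t=z^t-z^{t-1}$:
$$
\sum_{t=1}^T\|z^t-z^{t-1}\|_{\hat W}^2\le\|z^0-z^*\|_{\hat W}^2+2\sum_{t=1}^T\langle\hat W(z^t-z^{t-1}),\ z^t-z^*\rangle .
$$
Apply it in the Euclidean inner product, with $a_0=Uz^0-q^*$ and $a_t=Uz^t=U(z^t-z^*)$:
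$$
\sum_{t=1}^T\|Uz^t\|^2\le\|Uz^0-q^*\|^2+2\sum_{t=1}^T\langle U^2(z^0+\dots+z^t)-Uq^*,\ z^t-z^*\rangle .
$$
Add the two inequalities and substitute (7). ∎

### 7.3 Proof of Theorem 1

Put $b_t=\sqrt{2\alpha\rho}\,\|z^t-z^*\|$ and $\delta=\sqrt{2\alpha\rho N}\,D$, so that $b_t\le\delta$ for $t\ge1$. By Lemma 2(i) and $\mathbb E\,r\le(\mathbb E\,r^2)^{1/2}$, it suffices to show that

$$
\sum_{t=1}^Tr_{t+j}^2\le(\Delta+\sqrt T\,\delta)^2 . \tag{8}
$$

By (5), $\alpha g^t+Uq^*=\alpha(g^t-g^*)$. Lemma 2(ii) and Lemma 1, applied at each node, therefore give

$$
\sum_{t=1}^Tr_t^2\le\Delta^2+\sum_{t=1}^Tb_t^2\qquad\text{for every }T\ge1. \tag{9}
$$

This proves (8) for $j=0$.

For $j=1$ we remove the first term. From $2\alpha\rho\le1$, (4) and the triangle inequality,
$$
b_1\le\|z^1-z^*\|=\big(\|z^1-z^*\|_{\hat W}^2+\|Uz^1\|^2\big)^{1/2}\le r_1+\|z^0-z^*\|_{\hat W}\le r_1+\Delta .
$$
Thus $b_1^2-r_1^2\le2b_1(b_1-r_1)\le2\delta\Delta$. Now (9), with $T+1$ in place of $T$, gives $\sum_{t=2}^{T+1}r_t^2\le\Delta^2+2\delta\Delta+T\delta^2$, which implies (8). ∎

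### 7.4 Proof of Theorem 2

Take $z^*=[u^*;\dots;u^*]$ and $q^*=0$. By (4), $\Delta^2=\|z^0-z^*\|^2\le ND^2$. By Assumption 3 and the definition of $\mathcal R$, we have $\langle g^t,z^t-z^*\rangle\ge0$. So Lemma 2(ii) gives $\sum_{t\ge1}r_t^2\le ND^2$. Hence $\mathbb E_s\,r_{s+j}\le\sqrt N D/\sqrt T$, and Lemma 2(i) gives both bounds. ∎

### 7.5 Remarks on the original statements and proof

The proofs above do not depend on this subsection. In each example $\mathcal Y=\{0\}$, and we omit the variable $y$.

**Weak convexity of the sum is not enough.** Let $N=2$, $\mathcal X=[-5,5]$ and $f_1=-f_2=-3x^2/8$. Then $f=0$ is $\rho$-weakly convex for every $\rho>0$. Let $W$ have eigenvalues $1$ and $3/4$, and take $\alpha=1$, $z^0=[1;1]$ and $z^*=q^*=0$. We get $z^1=[4;4/7]$ and $|g_1^1+g_2^1|=18/7$. For $T=1$, the first bound of [1, Theorem 1] tends to $4/\sqrt3<18/7$ as $\rho\to0$.

**The constant $D$ cannot be read as a radius.** Let $N=1$, $\mathcal X=[-7,7]$, $f=-(x-11)^2/2$, $\rho=1$ and $\alpha=1/2$. Assumption 3 holds with $u^*=-7$. From $z^0=7$ we get $z^1=3$, $z^2=-5$ and $g^2=16$. With $D=7$ and $T=1$, the first bound of [1, Theorem 2] would be $14$.

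**The change of norm.** The proof of [1, Theorem 2] uses $v^t=[z^t;q^t]$, where $q^0=0$ and $q^{t+1}=q^t+Uz^t$. From descent in the norm of the preconditioner, it infers the Euclidean inequality
$$\sum_{t=0}^{T-1}\|v^{t+1}-v^t\|^2\le\|v^0-[z^*;0]\|^2 .$$
This inequality can fail. Let $N=2$, $\mathcal X=[-1,1]$, $f_1=f_2=0$ and $z^*=0$. Let $W$ have eigenvalues $1$ and $1/2$, and take $z^0=[1;-1]$. Then $z^1=0$ and $\|q^1\|^2=1$, so for $T=1$ the left side is $3$ and the right side is $2$. Section 7.4 shows that the constants stated in that theorem are nevertheless correct.
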